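# How Much Representational Similarity Does Closeness in Distribution Guarantee? Sharp Bounds from Few Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a diversity condition, softmax models with equal output distributions have linearly equivalent representations. Nielsen, Marconato, Dittadi and Gresele (2025) gave a quantitative version: two $M$-dimensional models at log-likelihood variance distance $\epsilon$, measured on all labels but one, have representational dissimilarity at most $2M\epsilon$. They conjectured that the bound can be tightened and that fewer labels suffice. We prove both conjectures. The best possible bound is exactly $\min\{1,2\epsilon^2\}$ in every dimension, and we characterize the label sets on which the distance is a metric. We then ask how well a few labels control the whole embedding. For every diverse reference model, a pivot and $M$ chosen labels guarantee a linear fit with error $O(\epsilon^{2/3})$ over the entire vocabulary. With $2M$ labels the error is $O(\epsilon^2)$. The constants do not depend on dimension, vocabulary size or conditioning. In high dimension we determine the optimal rate for every number of labels, up to absolute constants. In particular, the exponent $2/3$ cannot be improved.

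## 1 Introduction

Networks that make similar predictions are often expected to represent their inputs in similar ways, and many measures have been designed to test this [1, 2, 3]. Identifiability theory justifies the expectation in a limiting case. For a family that includes supervised classifiers and autoregressive language models, equal output distributions force the last-layer representations to agree up to a linear map [4, 5, 6].

Nielsen et al. [7] studied what remains when the distributions are only close. They showed that a small Kullback–Leibler divergence gives no such guarantee. They then introduced a distance $d^\lambda_{\rm LLV}$ between distributions and a dissimilarity $d_{f,g}\in[0,1]$ between $M$-dimensional representations, and proved [7, Theorem 4.7]

$$d^\lambda_{\rm LLV}\le\epsilon\ \Longrightarrow\ d_{f,g}\le 2M\epsilon. \tag{1}$$

This is informative only for $\epsilon<1/(2M)$, and the distance is evaluated on all labels but one. They conjectured that a tighter, possibly nonlinear, bound holds and that a suitably diverse subset of labels still gives a metric. A follow-up [8] bounds other similarity measures through a distance on the full logit vector, with constants that depend on the conditioning of the model.

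We ask: **What is the strongest similarity guarantee that closeness in distribution provides, and how many labels does it need?**

Our **results and their organization** are as follows:

- We replace $2M\epsilon$ in (1) by $\min\{1,2\epsilon^2\}$, under weaker assumptions, and show that this is optimal for every $M$ and $\epsilon$ (Section 3, Theorem 3.1).
- We give a necessary and sufficient condition for a subset of labels to yield a metric (Section 4, Theorem 4.2).
- We find the optimal dimension-free trade-off between the number of labels and the guaranteed similarity of the whole embedding. At $M$ labels the rate is $\epsilon^{2/3}$ (Section 5, Theorems 5.2 and 5.3).

## 2 Model Class and Distances

**Model class.** Inputs $x\in\mathcal X$ have law $p_{\mathcal D}$, and $\mathcal Y$ is a set of $k$ labels. A model $(f,g)\in\Theta_M$ consists of an embedding $f:\mathcal X\to\mathbb R^M$ with $\mathbb E\|f\|^2<\infty$ and an unembedding $g:\mathcal Y\to\mathbb R^M$. It defines

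$$p_{f,g}(y\mid x)\propto\exp\big(f(x)^\top g(y)\big).$$

We compare $p=p_{f,g}$ with $p'=p_{f',g'}$, and primes on model quantities refer to the second model. Given pivots $x_0,y_0$, put $f_0=f-f(x_0)$ and $g_0=g-g(y_0)$.

**Distance between distributions.** A *design* consists of the pivots and nonempty finite sets $S\subseteq\mathcal Y\setminus\{y_0\}$ and $T\subseteq\mathcal X\setminus\{x_0\}$. Write $\operatorname{sd}_x$ for standard deviation under $p_{\mathcal D}$, and $\operatorname{sd}_y$ for standard deviation under the uniform law on $\mathcal Y$. Set

$$\begin{aligned}
\psi(y)&=\operatorname{sd}_x[\log p(y|x)-\log p(y_0|x)]=\operatorname{sd}_x[g_0(y)^\top f(x)],\\
\chi(x)&=\operatorname{sd}_y[\log p(y|x)-\log p(y|x_0)]=\operatorname{sd}_y[f_0(x)^\top g(y)].
\end{aligned}$$

The design is *admissible* for $p$ if $\psi>0$ on $S$ and $\chi>0$ on $T$. For a design admissible for both models, the distance of [7] is $d^\lambda_{\rm LLV}=\max\{t_1,t_2,\lambda t_3,\lambda t_4\}$, where $\lambda>0$ and

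$$\begin{aligned}
t_1&=\max_{y\in S}\ \max_{\bar y\in\{y,y_0\}}\operatorname{sd}_x\!\left[\frac{\log p(\bar y|x)}{\psi(y)}-\frac{\log p'(\bar y|x)}{\psi'(y)}\right],& t_3&=\max_{y\in S}|\psi(y)-\psi'(y)|,\\
t_2&=\max_{x\in T}\ \max_{\bar x\in\{x,x_0\}}\operatorname{sd}_y\!\left[\frac{\log p(y|\bar x)}{\chi(x)}-\frac{\log p'(y|\bar x)}{\chi'(x)}\right],& t_4&=\max_{x\in T}|\chi(x)-\chi'(x)|.
\end{aligned}$$

Admissibility is understood whenever this distance appears.

**Representational similarity.** For random vectors $z,w\in\mathbb R^n$, the PLS-SVD dissimilarity is

$$d_{\rm SVD}(z,w)=1-\tfrac1n\big\|\big(\operatorname{Corr}(z_i,w_j)\big)_{ij}\big\|_*,$$

where $\|\cdot\|_*$ is the sum of the singular values. Let $L$ have columns $g_0(y)$ for a list of labels in $S$, and let $N$ have columns $f_0(x)$ for a list of inputs in $T$. Build $L',N'$ from the same lists. Then

$$d_{f,g}=\max\big\{d_{\rm SVD}(L^\top f,L'^\top f'),\ d_{\rm SVD}(N^\top g,N'^\top g')\big\}.$$

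The bound (1) is proved in [7] under the following hypotheses, which we call **(H)**:

- Both models lie in $\Theta_M$ and both lists have length $M$.
- The set $S\cup\{y_0\}$ omits exactly one label, and every point of $T\cup\{x_0\}$ is an atom of $p_{\mathcal D}$.
- All square matrices $L,L',N,N'$ formed from the design are invertible.
- The covariance matrices of $L^\top f$ and $N^\top g$ are nonsingular, as are their respective cross-covariances with $L'^\top f'$ and $N'^\top g'$.

## 3 The Optimal Bound Is Quadratic and Dimension-Free

Our first result determines the worst case exactly (proof in Appendix A).

**Theorem 3.1.**

*(i) For two models of any dimensions, any design and any lists,*

$$d^\lambda_{\rm LLV}(p,p')\le\epsilon\ \Longrightarrow\ d_{f,g}\le\min\{1,2\epsilon^2\}.$$

*(ii) Fix $M\ge1$, $k\ge M+2$ and $\lambda,\epsilon>0$. The supremum of $d_{f,g}$ over all input laws, models, designs and lists satisfying (H) and $d^\lambda_{\rm LLV}\le\epsilon$ equals $\min\{1,2\epsilon^2\}$.*

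*Proof sketch.* The distance forces each diagonal entry of the cross-correlation matrix to be at least $1-2\epsilon^2$, and the nuclear norm dominates the trace. For (ii), we perturb all log-odds by one common random variable. The omitted label is placed so that normalization splits this perturbation equally between each label and the pivot. ∎

The guarantee is now informative for all $\epsilon<1/\sqrt2$. For $M=768$ and $\epsilon=0.1$ it gives $0.02$, while (1) gives $153.6$.

## 4 A Diverse Subset of Labels Gives a Metric

Theorem 3.1(i) puts no restriction on $S$. A small $S$ could, however, place different distributions at distance zero. The following condition describes when it does not.

**Definition 4.1.** Suppose $g_0(\mathcal Y)$ spans $\mathbb R^M$. The set $S$ is *separating* for $g$ if, for every $v$ orthogonal to $g_0(S)$, the numbers $v^\top g_0(y)$, $y\in\mathcal Y$, are all nonnegative or all nonpositive.

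Equivalently, the affine span of $g(S\cup\{y_0\})$ is either $\mathbb R^M$ or a supporting hyperplane of the convex hull of the unembeddings. This equivalence and the next theorem are proved in Appendix B.

**Theorem 4.2.** *Fix a design in which the points of $T\cup\{x_0\}$ are atoms. Let it be admissible for $(f,g)\in\Theta_M$, and suppose that $f_0(T)$ and $g_0(\mathcal Y)$ both span $\mathbb R^M$.*

*(i) If $S$ is separating for $g$, then every $(f',g')\in\Theta_M$ with $d^\lambda_{\rm LLV}(p,p')=0$ has $p'=p$ almost everywhere. Hence $d^\lambda_{\rm LLV}$ is a metric on the distributions of all models satisfying these assumptions, identified when equal almost everywhere.*

*(ii) If $S$ is not separating and $p_{\mathcal D}$ has one more atom, then there are two ways to redefine $f$ at that atom which give different distributions at distance zero.*

In particular, any $M+1$ labels with affinely independent unembeddings suffice, whatever the value of $k$. This proves the second conjecture of [7].

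## 5 When Closeness on Few Labels Implies Representational Similarity

The embedding term of $d_{f,g}$ weighs directions according to the labels listed in $L$. If $S$ is a small part of the vocabulary, we also want a guarantee for the labels outside it. We define suitable measures (Section 5.1), bound them (Section 5.2), and show that the bounds are optimal (Section 5.3).

### 5.1 Two Measures for the Whole Embedding

Call $(f,g)\in\Theta_M$ *diverse* if $\operatorname{Cov}(f)$ is nonsingular and $g_0(\mathcal Y)$ spans $\mathbb R^M$. We take such a model as the reference. Let $\mathbb E_y$ denote the average over $\mathcal Y_1=\{y:g_0(y)\ne0\}$.

**Definition 5.1.** The *linear fitting error* of $f'$ is

$$d_{\rm lin}=\min_{A,b}\ \mathbb E_y\,\frac{\mathbb E_x\big[\big(g_0(y)^\top(f(x)-Af'(x)-b)\big)^2\big]}{\psi(y)^2}\in[0,1].$$

This is the fraction of the variance of the reference log-odds that a linear readout of $f'$ fails to explain, averaged over the vocabulary. It vanishes exactly when $f$ is almost surely an affine function of $f'$.

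We also use the mean canonical correlation $m_{\rm CCA}=\frac1M\sum_i\rho_i$, as in [1, 8]. Here $\rho_1\ge\dots\ge\rho_M$ are the canonical correlations of $f$ and $f'$, padded with zeros if necessary. This measure gives full weight even to directions that barely affect the outputs, so its bound involves a condition number $\kappa\ge1$:

$$\mathbf z_y=\frac{\operatorname{Cov}(f)^{1/2}g_0(y)}{\|\operatorname{Cov}(f)^{1/2}g_0(y)\|},\qquad \Sigma=\mathbb E_y\,\mathbf z_y\mathbf z_y^\top,\qquad \kappa=\frac1{M\lambda_{\min}(\Sigma)}. \tag{2}$$

### 5.2 Bounding Dissimilarity under a Label Budget

For a budget of $s\ge1$ labels besides the pivot, put $\eta=|s-M|/\max\{s,M\}$ and

$$R_s(\epsilon)=\begin{cases}\eta+5\epsilon^{2/3},& s\le M,\\[2pt] \min\{5\epsilon^{2/3},\ 64\epsilon^2/\eta^2\},& s>M.\end{cases}$$

**Theorem 5.2.** *Fix a diverse model $(f,g)\in\Theta_M$, a pivot $y_0$, a budget $s$ and $\epsilon>0$. There are sets $S_1,S_2\subseteq\mathcal Y_1$, each of at most $s$ labels, such that every second model, of any dimension, satisfies*

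$$\begin{aligned}
d^\lambda_{\rm LLV}\le\epsilon\text{ with }S=S_1\ &\Longrightarrow\ d_{\rm lin}\le R_s(\epsilon),\\
d^\lambda_{\rm LLV}\le\epsilon\text{ with }S=S_2\ &\Longrightarrow\ 1-m_{\rm CCA}\le R_s(\sqrt\kappa\,\epsilon).
\end{aligned}$$

*This holds for every $\lambda$, $x_0$ and $T$. For $s=M$, the set $S_2$ is separating, is independent of $\epsilon$, and is found by $M$ greedy steps.*

*Proof sketch.* We choose $M$ labels that measure all but a fraction $a$ of the directions with squared strength of order at least $a^2$. The error is then $O(a+\epsilon^2/a^2)$, and we take $a\asymp\epsilon^{2/3}$. To remove $\kappa$ from the first bound, we sample the labels so that the poorly measured directions are isotropic in expectation. The quadratic branch follows from spectral sparsification [9]. See Appendix C. ∎

The labels are chosen before the second model is known. With $s=M$ we get $d_{\rm lin}\le5\epsilon^{2/3}$, and with $s=2M$ we get $d_{\rm lin}\le256\epsilon^2$.

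### 5.3 The Rates Cannot Be Improved

The next theorem gives one well-conditioned reference model on which no choice of labels does better.

**Theorem 5.3.** *Let $c=1/20000$. For each $\epsilon\in(0,1]$ there is $M_0$ such that the following holds for all $M\ge M_0$, $\lambda>0$ and $n_T\ge1$. There is a diverse model $(f,g)\in\Theta_M$, on a finite input space and with $18M$ labels, that has $\kappa\le20$ for every pivot. For every admissible design with $|T|\le n_T$, some diverse model $(f',g)\in\Theta_M$ satisfies*

$$d^\lambda_{\rm LLV}(p,p')\le\epsilon\qquad\text{and}\qquad 20\,d_{\rm lin}\ \ge\ 1-m_{\rm CCA}\ \ge\ c\,R_{|S|}(\epsilon).$$

*Proof sketch.* Take Gaussian unembeddings. Every weighting of about $(1+a)M$ of them leaves a fraction of order $a$ of the directions with squared strength $O(a^2)$. The minimax theorem turns this into one perturbation that is small on every selected label. See Appendix D. ∎

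Thus a bound that is uniform in the dimension can be quadratic in $\epsilon$ only if the budget exceeds $M$ by a fixed proportion.

## 6 Discussion

**Limitations.** Our results are worst-case statements, and we report no experiments. Theorem 3.1 is exact. Theorems 5.2 and 5.3 match up to absolute constants for large $M$, with $\kappa$ bounded in the case of $m_{\rm CCA}$. The exponent $2/3$ concerns bounds uniform over models and dimensions, and a particular model may admit a better rate. Restricting $S$ does not change $t_2$ and $t_4$, which read the full output distribution at the finitely many inputs in $T\cup\{x_0\}$. Theorem 4.2 uses these terms, whereas Theorem 5.2 uses only $t_1$.

**Alternative distances.** The closest later result we know is [8, Theorem 3.4], which gives $1-m_{\rm CCA}\le d_{\rm logit}^2/(M\mu_M)$. Here $d^2_{\rm logit}$ is the mean squared distance between the full centered logit vectors, and $\mu_1\ge\dots\ge\mu_M$ are the nonzero eigenvalues of the reference logit covariance. That bound is already quadratic, but it concerns different measures from those in (1). Theorem 5.2 obtains a quadratic bound from $2M+1$ labels instead of $k$, allows unequal dimensions, and needs no spectral assumption for $d_{\rm lin}$. Our setup also refines their embedding bound to

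$$\textstyle\sum_i\mu_i(1-\rho_i^2)\le d_{\rm logit}^2 \tag{3}$$

(Appendix C.1). The nuclear-norm view of similarity used in Theorem 3.1 is familiar from Procrustes shape metrics [3].

**Subset selection.** The quadratic branch of Theorem 5.2 is a direct application of Batson, Spielman and Srivastava [9]. Related bounds for sampling with little oversampling appear in [10, 11]. The bound of [9] diverges as $s\to M$, so the critical budget needs another argument. Our sampling law is a form of regularized volume sampling [12, 13], which we analyze with the expected-determinant identity of [9, 14]. The greedy step follows the approach of restricted invertibility and trace-based subset selection [15, 16]. What we add is their use to obtain the conditioning-free $\epsilon^{2/3}$ rate, and the matching lower bound.

**Identifiability and robustness.** Exact identifiability for models of different dimensions is treated in [6]. Approximate identifiability under near-isometry or bi-Lipschitz assumptions is studied in [17, 18], and [18] reaches intermediate layers. We consider only the last layer and make no such assumption.

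**Conclusion and outlook.** Closeness in $d^\lambda_{\rm LLV}$ implies representational similarity with no loss in the dimension, and a number of labels proportional to the dimension preserves the quadratic rate. The exact constants in the label trade-off, and its form when $\epsilon$ is very small relative to $M$, remain open.

# Appendix

## A The Optimal Bound Is Quadratic and Dimension-Free - Details

### A.1 The Upper Bound

*Proof of Theorem 3.1(i).* For $y\in S$, let $z_y\in L^2(p_{\mathcal D})$ be the centered, unit-variance version of

$$g_0(y)^\top f(x)=\log p(y|x)-\log p(y_0|x).$$

Up to an additive constant, $z_y-z'_y$ is the difference of the two expressions in $t_1$ for $\bar y=y$ and $\bar y=y_0$. Hence

$$\|z_y-z_y'\|_{L^2}\le2t_1, \tag{4}$$

and $\operatorname{Corr}(z_y,z_y')=1-\frac12\|z_y-z'_y\|_{L^2}^2\ge1-2t_1^2$.

These correlations form the diagonal of the cross-correlation matrix $C$ of $L^\top f$ and $L'^\top f'$. Since $\|C\|_*\ge\max\{0,\operatorname{tr}C\}$,

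$$d_{\rm SVD}(L^\top f,L'^\top f')\le\min\{1,2t_1^2\}.$$

For $x\in T$, the function $f_0(x)^\top g(y)$ equals $\log p(y|x)-\log p(y|x_0)$ up to a term independent of $y$. The same argument therefore bounds the second term of $d_{f,g}$ by $\min\{1,2t_2^2\}$. ∎

### A.2 Models with Small Logits

Both lower bounds use the following reduction. Let $\bar g=\frac1k\sum_yg(y)$. For bounded $h,h':\mathcal X\to\mathbb R^M$, define

$$\Lambda(h,h')=\max_{y\in S}\ \max_{\bar y\in\{y,y_0\}}\operatorname{sd}_x\!\left[(g(\bar y)-\bar g)^\top\!\left(\frac{h}{\operatorname{sd}_x[g_0(y)^\top h]}-\frac{h'}{\operatorname{sd}_x[g_0(y)^\top h']}\right)\right].$$

Where its denominators are positive, $\Lambda$ is a continuous function of the joint covariance matrix of $(h,h')$.

**Lemma A.1.** *Suppose the design is admissible for $(h,g)$ and $(h',g)$, and $h=h'$ on $T\cup\{x_0\}$. Then $d^\lambda_{\rm LLV}(p_{\tau h,g},p_{\tau h',g})\to\Lambda(h,h')$ as $\tau\downarrow0$.*

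*Proof.* The two distributions agree on $T\cup\{x_0\}$, so $t_2=t_4=0$. We have $\psi(y)=\tau\operatorname{sd}_x[g_0(y)^\top h]$, and likewise for $\psi'$, so $t_3=O(\tau)$. Finally, uniformly in $x$,

$$\log p_{\tau h,g}(y|x)=-\log k+\tau(g(y)-\bar g)^\top h(x)+O(\tau^2).$$

Substituting this expansion gives $t_1\to\Lambda(h,h')$. ∎

Admissibility, (H), diversity, $d_{f,g}$, $d_{\rm lin}$, $m_{\rm CCA}$ and $\kappa$ do not depend on $\tau>0$.

### A.3 Sharpness

*Proof of Theorem 3.1(ii).* Fix $0<a<\min\{\epsilon,1/\sqrt2\}$.

**Unembeddings.** Let $S=\{y_1,\dots,y_{k-2}\}$, $g(y_0)=0$, and $g(y_i)=e_i$ for $i\le M$. Choose the other unembeddings of $S$ in $\{v:\mathbf 1^\top v=1,\ \|v\|\ge1\}$ so that any $M$ labels of $S$ have linearly independent unembeddings. For $M=1$, take them all equal to $1$. For $M\ge2$, each successive choice only has to avoid finitely many proper affine subspaces of the hyperplane $\mathbf 1^\top v=1$. Choose the unembedding of the omitted label so that $\mathbf 1^\top\bar g=1/2$.

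**Embeddings.** Let $\mathcal X=\{\pm1\}^{M+2}\sqcup\{x_0,\dots,x_M\}$ and $T=\{x_1,\dots,x_M\}$. Spread mass $1-\delta$ uniformly on the cube and mass $\delta$ uniformly on the other points. At a cube point $(\sigma,\alpha,\beta)$ with $\sigma\in\{\pm1\}^M$, put

$$h=\sqrt{1-2a^2}\,\sigma+\sqrt2\,a\alpha\mathbf 1,\qquad h'=\sqrt{1-2a^2}\,\sigma+\sqrt2\,a\beta\mathbf 1.$$

Also put $h(x_0)=h'(x_0)=0$ and $h(x_j)=h'(x_j)=e_j$. Use the lists $y_1,\dots,y_M$ and $x_1,\dots,x_M$. For the models $(h,g)$ and $(h',g)$ we then have $L=L'=N=N'=I$.

**Evaluation.** At $\delta=0$,

$$\operatorname{Cov}(h)=\operatorname{Cov}(h')=(1-2a^2)I+2a^2\mathbf 1\mathbf 1^\top,\qquad\operatorname{Cov}(h,h')=(1-2a^2)I.$$

All coordinates have unit variance, so $d_{\rm SVD}(h,h')=2a^2$.

For $y\in S$, the two denominators in $\Lambda$ are equal and at least $1$. Moreover, $h-h'=\sqrt2a(\alpha-\beta)\mathbf 1$, the variable $\sqrt2a(\alpha-\beta)$ has standard deviation $2a$, and $(g(\bar y)-\bar g)^\top\mathbf 1=\pm\frac12$ for $\bar y\in S\cup\{y_0\}$. Hence $\Lambda\le a<\epsilon$.

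For small $\delta>0$, the displayed matrices remain nonsingular and $\Lambda<\epsilon$. The matrix $\operatorname{Cov}_y(g)$ is nonsingular because $g$ takes the values $0,e_1,\dots,e_M$. Thus the design is admissible and (H) holds. By Lemma A.1, the models $(\tau h,g)$ and $(\tau h',g)$ are within distance $\epsilon$ for small $\tau$. Their dissimilarity is at least $d_{\rm SVD}(h,h')$, which tends to $2a^2$ as $\delta\downarrow0$. Letting $a\uparrow\min\{\epsilon,1/\sqrt2\}$ completes the proof. ∎

## B A Diverse Subset of Labels Gives a Metric - Details

We first check the geometric form of Definition 4.1. If $g_0(S)^\perp$ has dimension $0$ or $1$, the equivalence is immediate. Otherwise its unit sphere is connected. If $S$ were separating, the two sign conditions would cover this sphere by two closed sets exchanged by $v\mapsto-v$. These sets are disjoint because $g_0(\mathcal Y)$ spans, which contradicts connectedness.

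*Proof of Theorem 4.2.* (i) Suppose the distance is zero. Since $t_4=t_2=0$, the function $\log p(\cdot|x)-\log p'(\cdot|x)$ is constant for each $x\in T\cup\{x_0\}$. Both distributions sum to one, so they agree at these inputs.

Since $t_3=t_1=0$, the function $\log p(y|\cdot)-\log p'(y|\cdot)$ is almost everywhere constant for each $y\in S\cup\{y_0\}$. It vanishes at the atom $x_0$, so

$$p(y|x)=p'(y|x)\quad\text{for all }y\in S\cup\{y_0\}\text{ and almost every }x. \tag{5}$$

Choose $M$ inputs in $T$ for which $N$ is invertible. The number $f_0(x)^\top g_0(y)$ is determined by $p(\cdot|x)$ and $p(\cdot|x_0)$. Hence $N^\top g_0(y)=N'^\top g_0'(y)$ for every $y\in\mathcal Y$. Thus $g_0=Cg_0'$ for a square matrix $C$, which is invertible because $g_0(\mathcal Y)$ spans. With $\tilde f=C^{-\top}f'$ we have $p'=p_{\tilde f,g}$.

Put $Z(u)=\sum_y\exp(u^\top g_0(y))$, so that $p(y_0|x)=1/Z(f(x))$. For $x$ satisfying (5), the vector $v=\tilde f(x)-f(x)$ is orthogonal to $g_0(S)$, and $Z(f(x)+v)=Z(f(x))$. Since $S$ is separating, adding $v$ moves every term of $Z$ weakly in the same direction. So no term moves, and $v=0$. This proves $p'=p$ almost everywhere.

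Each $t_i$ is a maximum of seminorms of differences $F(p)-F(p')$, for maps $F$ fixed by the design. Symmetry and the triangle inequality follow.

(ii) Choose $v\perp g_0(S)$ for which $v^\top g_0(y)$ takes both signs. Then $Z(av)\to\infty$ as $a\to\pm\infty$, so $Z(av)=Z(a'v)$ for some $a\ne a'$. Redefine $f$ at the additional atom as $av$ in one model and as $a'v$ in the other.

The two distributions agree at every other input. At this atom they agree on $S\cup\{y_0\}$, and differ on each label with $v^\top g_0(y)\neq0$. The design remains admissible, because $g_0(y)\ne0$ on $S$ and the embeddings of the atoms $T\cup\{x_0\}$ affinely span $\mathbb R^M$. All four terms $t_i$ vanish. ∎

## C Bounding Dissimilarity under a Label Budget - Details

### C.1 Reduction to a Matrix Inequality

Let $V,V'\subset L^2(p_{\mathcal D})$ be the spans of the centered coordinates of $f$ and $f'$. Identify $\mathbb R^M$ with $V$ through the isometry

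$$v\mapsto v^\top\operatorname{Cov}(f)^{-1/2}(f-\mathbb Ef).$$

It sends the vector $\mathbf z_y$ of (2) to the standardized log-odds $z_y$. Define a symmetric matrix $Q$ by $v^\top Qv=\operatorname{dist}(v,V')^2$. Then $0\preceq Q\preceq I$, and the eigenvalues of $Q$ are $1-\rho_i^2$.

Least-squares regression of $f$ on $f'$ minimizes all terms in Definition 5.1 simultaneously. Therefore

$$d_{\rm lin}=\operatorname{tr}(\Sigma Q),\qquad 1-m_{\rm CCA}\le\frac{\operatorname{tr}Q}{M}\le\kappa\,d_{\rm lin}. \tag{6}$$

Since $z_y'\in V'$, inequality (4) shows that $d^\lambda_{\rm LLV}\le\epsilon$ implies

$$\mathbf z_y^\top Q\mathbf z_y\le4\epsilon^2\qquad(y\in S). \tag{7}$$

Put $\xi_y=\Sigma^{-1/2}\mathbf z_y$. Then $\mathbb E_y\xi_y\xi_y^\top=I$, and $\operatorname{tr}\Sigma=1$. For $B\succeq0$ and $\theta>0$, diagonalizing $B$ gives

$$I\preceq\theta(\theta I+B)^{-1}+B/\theta. \tag{8}$$

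*Proof of (3).* Let $u_y\in V$ be the logit $f^\top(g(y)-\bar g)$ minus its mean over $x$. Then $d^2_{\rm logit}\ge\sum_y\operatorname{dist}(u_y,V')^2=\operatorname{tr}(Q\sum_yu_yu_y^\top)$. The matrix $\sum_yu_yu_y^\top$ has eigenvalues $\mu_i$. The trace of a product of two symmetric matrices is at least the sum of the products of their eigenvalues in opposite orders. This gives (3). ∎

### C.2 Two Selection Lemmas

**Lemma C.1.** *Let $1\le r\le M$, $m=M-r$ and $\theta>0$. There are labels $y_1,\dots,y_r\in\mathcal Y_1$, possibly with repetitions, such that $B=\sum_i\xi_{y_i}\xi_{y_i}^\top$ satisfies*

$$\operatorname{tr}\big(\Sigma\,\theta(\theta I+B)^{-1}\big)\le\frac mM+\sqrt{\frac\theta M}.$$

*Proof.* First draw the labels independently and uniformly. For every square matrix $X$ we have $\det(X+\xi\xi^\top)=\det X+\xi^\top\operatorname{adj}(X)\xi$. Its expectation is $(1+\partial_t)\det(X+tI)|_{t=0}$. Iterating,

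$$\mathbb E\det(X+B)=(1+\partial_t)^r\det(X+tI)\big|_{t=0}.$$

Let $q(\theta)=(1+\partial_\theta)^r\theta^M$. Evaluating this identity and its gradient in $X$ at $X=\theta I$ gives

$$\mathbb E\det(\theta I+B)=q(\theta),\qquad\mathbb E\operatorname{adj}(\theta I+B)=\big((1+\partial_\theta)^r\theta^{M-1}\big)I=\frac{q'(\theta)}MI.$$

Now reweight the law of the labels by the density $\det(\theta I+B)/q(\theta)$. Under the new law,

$$\widetilde{\mathbb E}\big[\theta(\theta I+B)^{-1}\big]=\frac{\theta q'(\theta)}{Mq(\theta)}\,I. \tag{9}$$

To bound this scalar, write $q(\theta)=\sum_{j=m}^Ma_j$ with $a_j=\binom r{M-j}\frac{M!}{j!}\theta^j$. Let $J$ take the value $j$ with probability $a_j/q(\theta)$, so that $\theta q'(\theta)/q(\theta)=\mathbb EJ$. For $m<j\le M$,

$$j(j-m)\,a_j=\theta(M-j+1)\,a_{j-1}.$$

Summing over $j$, and using $J\ge m\ge0$,

$$\mathbb E(J-m)^2\le\mathbb E[J(J-m)]=\theta\,\mathbb E[M-J]\le\theta M.$$

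Hence $\mathbb EJ\le m+\sqrt{\theta M}$. Multiplying (9) by $\Sigma$ and taking traces proves the claimed bound in expectation, and so for some outcome. ∎

**Lemma C.2.** *There are labels $y_1,\dots,y_M\in\mathcal Y_1$ such that, for every $r\le M$, the matrix $B_r=\sum_{i\le r}\xi_{y_i}\xi_{y_i}^\top$ has rank $r$ and its pseudoinverse satisfies $\operatorname{tr}B_r^+\le r/(M-r+1)$.*

*Proof.* Start from $B_0=0$. Given $r<M$ labels, let $P$ be the orthogonal projection onto $\ker B_r$. The number $\operatorname{tr}B_r^+$ is the trace of the inverse Gram matrix of the selected vectors. By block inversion, appending a vector $\xi$ with $P\xi\ne0$ increases it by

$$\frac{1+\xi^\top B_r^+\xi}{\|P\xi\|^2}.$$

Choose the label that minimizes this ratio. The numerator has average $1+\operatorname{tr}B_r^+$ and the denominator has average $M-r$. Therefore

$$1+\operatorname{tr}B_{r+1}^+\le(1+\operatorname{tr}B_r^+)\frac{M-r+1}{M-r}.$$

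The product telescopes to $1+\operatorname{tr}B_r^+\le(M+1)/(M-r+1)$. ∎

### C.3 Proof of Theorem 5.2

**The $\epsilon^{2/3}$ bound for $d_{\rm lin}$.** Let $S_1$ be given by Lemma C.1 with $r=\min\{s,M\}$ and $\theta=4M\epsilon^{4/3}$. Put $\tilde Q=\Sigma^{1/2}Q\Sigma^{1/2}$. Then $0\preceq\tilde Q\preceq\Sigma$, and (7) gives $\operatorname{tr}(\tilde QB)\le4M\epsilon^2$. By (6) and (8),

$$d_{\rm lin}=\operatorname{tr}\tilde Q\le\operatorname{tr}\big(\Sigma\,\theta(\theta I+B)^{-1}\big)+\frac{4M\epsilon^2}\theta\le\frac{(M-s)_+}M+3\epsilon^{2/3}.$$

**The $\epsilon^{2/3}$ bound for $m_{\rm CCA}$.** Let $S_2$ consist of the first $\min\{s,M\}$ labels of Lemma C.2. For $s=M$, the vectors $g_0(S_2)$ span $\mathbb R^M$, so $S_2$ is separating.

Put $b=(2\sqrt\kappa\,\epsilon)^{2/3}$. We may assume $b<1$, since otherwise $5(\sqrt\kappa\,\epsilon)^{2/3}\ge1$. Set

$$m=\max\{M-s,\lfloor bM\rfloor\},\qquad r=M-m,\qquad C=\kappa M\sum_{i\le r}\mathbf z_{y_i}\mathbf z_{y_i}^\top.$$

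The matrix $C$ has the same eigenvalues as $B_r^{1/2}(\kappa M\Sigma)B_r^{1/2}\succeq B_r$. Thus, for every $\theta>0$,

$$\operatorname{tr}\theta(\theta I+C)^{-1}\le\operatorname{tr}\theta(\theta I+B_r)^{-1}\le m+\frac{\theta M}{m+1}.$$

Also $\operatorname{tr}(QC)\le4\kappa M^2\epsilon^2$ by (7). Apply (8) to $C$, use $0\preceq Q\preceq I$, and minimize over $\theta$. Since $m+1>bM$, this gives

$$\frac{\operatorname{tr}Q}M\le\frac mM+4\sqrt\kappa\,\epsilon\sqrt{\frac M{m+1}}\le\frac{(M-s)_+}M+3b.$$

The claim follows from (6) and $3b\le5(\sqrt\kappa\,\epsilon)^{2/3}$.

**The quadratic bounds.** Let $s>M$. We use [9, Theorem 3.1]: if $\sum_iv_iv_i^\top=I$ in $\mathbb R^M$, then there are weights $w_i\ge0$, at most $s$ of them nonzero, with

$$I\preceq\sum_iw_iv_iv_i^\top\preceq\Gamma I,\qquad\Gamma=\Big(\frac{\sqrt s+\sqrt M}{\sqrt s-\sqrt M}\Big)^2.$$

Note that $\Gamma=(\sqrt s+\sqrt M)^4/(s-M)^2\le16/\eta^2$. Apply the result to the vectors $\xi_y/\sqrt{|\mathcal Y_1|}$ and conjugate by $\Sigma^{1/2}$. After rescaling the weights,

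$$\Sigma\preceq\sum_yw_y\mathbf z_y\mathbf z_y^\top\preceq\Gamma\Sigma.$$

Taking traces gives $\sum_yw_y\le\Gamma$. With $S$ the support of $w$, (6) and (7) yield

$$d_{\rm lin}\le64\epsilon^2/\eta^2,\qquad 1-m_{\rm CCA}\le64\kappa\epsilon^2/\eta^2.$$

For $s>M$, take each of $S_1$ and $S_2$ from whichever construction gives the smaller bound. ∎

## D The Rates Cannot Be Improved - Details

### D.1 Every Small Set of Gaussian Vectors Misses Many Directions

We use four standard facts. A Gaussian matrix has independent standard normal entries.

- **(F1)** [19] Let $G$ be an $n\times M$ Gaussian matrix, with $M\to\infty$ and $M/n\to\varrho\in(0,1)$. The expected empirical eigenvalue law of $G^\top G/n$ converges weakly to the density $\sqrt{(b_+-t)(t-b_-)}/(2\pi\varrho t)$ on $[b_-,b_+]$, where $b_\pm=(1\pm\sqrt\varrho)^2$.
- **(F2)** [20] An $\ell$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\Pr(F\le\mathbb EF-\alpha)\le e^{-\alpha^2/(2\ell^2)}$.
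- **(F3)** [20] An $n\times M$ Gaussian matrix with $n\ge M$ satisfies $\Pr(\sigma_{\min}\le\sqrt n-\sqrt M-t)\le e^{-t^2/2}$.
- **(F4)** [21] Ordered singular values satisfy $\sum_i|\sigma_i(X)-\sigma_i(X')|\le\|X-X'\|_*$.

From now on, $G$ is a $9M\times M$ Gaussian matrix with rows $\gamma_i^\top$.

**Lemma D.1.** *Fix $\zeta\in(0,1/2]$ and put $n_\zeta=\lceil M/(1-\zeta)^2\rceil$. With probability tending to one as $M\to\infty$, every set $E$ of at most $n_\zeta$ row indices admits a matrix $0\preceq K\preceq I$ with*

$$\operatorname{tr}K=\frac{\zeta M}{40},\qquad\frac{\gamma_i^\top K\gamma_i}M\le\frac3{20}\zeta^3\quad(i\in E).$$

*Proof.* Put $\theta=6\zeta^2$. Let $U$ be the set of unit vectors in $\mathbb R^{9M}$ with at most $n_\zeta$ nonzero entries; note that $n_\zeta\le4M$. With $D_u=\operatorname{diag}(u)$, define

$$\phi(u,G)=\frac1M\operatorname{tr}\big(I-G^\top D_u^2G/\theta\big)_+=\frac1M\sum_{i=1}^M\big(1-\sigma_i(D_uG)^2/\theta\big)_+ .$$

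**Expectation.** For symmetric $X$, the map $X\mapsto\operatorname{tr}X_+=\max_{0\preceq K\preceq I}\operatorname{tr}(KX)$ is convex. Hence $\mathbb E\phi(u,G)$ is a convex, permutation-invariant function of the probability vector $(u_i^2)_i$. Average over the permutations of a set of $n_\zeta$ indices containing the support of $u$. This shows that $\mathbb E\phi(u,G)$ is at least its value for equal weights on $n_\zeta$ rows.

Apply (F1) with $\varrho=(1-\zeta)^2$, so that $b_-=\zeta^2$ and $b_+\ge9/4$. On $[2\zeta^2,3\zeta^2]$ the limiting density is at least $1/(6\pi\zeta)$, and $1-t/\theta\ge1/2$. The limit of the equal-weight expectation is therefore at least $\zeta/(12\pi)>\zeta/38$. Thus, for large $M$,

$$\inf_{u\in U}\mathbb E\phi(u,G)\ge\zeta/38.$$

**Uniformity.** The function $\sigma\mapsto(1-\sigma^2/\theta)_+$ is $2/\sqrt\theta$-Lipschitz. By (F4) and $\|XY\|_*\le\|X\|_F\|Y\|_F$,

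$$|\phi(u,G)-\phi(u,G')|\le\frac{2\|G-G'\|_F}{M\sqrt\theta},\qquad|\phi(u,G)-\phi(u',G)|\le\frac{2\|u-u'\|\,\|G\|_F}{M\sqrt\theta}.$$

Let $\alpha=\zeta/2000$. For each fixed $u\in U$, (F2) gives

$$\Pr\big(\phi(u,G)\le\zeta/38-\alpha\big)\le\exp(-\alpha^2\theta M^2/8).$$

By the volume bound, $U$ contains a net of radius $\alpha\sqrt\theta/8$ with at most $(1+16/(\alpha\sqrt\theta))^{9M}$ points. This count is exponential in $M$, while each failure probability is exponentially small in $M^2$. Also, $\|G\|_F\le4M$ with probability tending to one. A union bound and the second Lipschitz estimate show that, with probability tending to one,

$$\phi(u,G)\ge\zeta/38-2\alpha\ge\zeta/40\qquad\text{for all }u\in U.$$

**Duality.** On this event, fix $E$ and let $\mathcal K=\{0\preceq K\preceq I:\operatorname{tr}K=\zeta M/40\}$. For any probability vector $w$ on $E$, the matrix $\sum_iw_i\gamma_i\gamma_i^\top$ has at least $\zeta M/40$ eigenvalues below $\theta$. A suitable multiple of the projection onto their eigenspaces lies in $\mathcal K$. Hence

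$$\max_w\min_{K\in\mathcal K}\sum_{i\in E}w_i\gamma_i^\top K\gamma_i\le\theta\,\frac{\zeta M}{40}=\frac3{20}\zeta^3M.$$

The objective is bilinear and both sets are compact and convex. Exchanging the maximum and the minimum proves the lemma. ∎

### D.2 Proof of Theorem 5.3

**Unembeddings.** Let the unembeddings be the $k=18M$ vectors $\pm\gamma_i/\sqrt M$, so that $\bar g=0$. For all sufficiently large $M\ge\epsilon^{-2/3}$, we can fix $G$ with three properties:

1. The conclusion of Lemma D.1 holds for each of the finitely many powers of two $\zeta\in[\epsilon^{2/3},1/2]$.
2. $\sigma_{\min}(G)\ge\frac32\sqrt M$. This follows from (F3).
3. $1\le\|g(y)-g(\tilde y)\|^2\le5$ whenever $y\ne\tilde y$. Each squared distance is $2/M$ or $4/M$ times a chi-squared variable with $M$ degrees of freedom, so exponential tails and a union bound suffice.

Property 3, applied to opposite vectors, gives $\|g(y)\|^2\le5/4$.

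**The perturbation.** Fix $y_0$ and $S$, and put $s=|S|$. We claim that some $0\preceq K\preceq I$ satisfies

$$g(y)^\top Kg(y)\le\tfrac3{20}\epsilon^2\quad(y\in S\cup\{y_0\}),\qquad\frac{\operatorname{tr}K}M\ge\frac{R_s(\epsilon)}{10240}. \tag{10}$$

Let $\zeta_0=\max\{(s-M)_+/s,\ \epsilon^{2/3}\}$.

- If $\zeta_0>1/2$, take $K=\epsilon^2I/10$.
- Otherwise, let $\zeta\le1/2$ be the power of two with $\zeta_0\le\zeta<2\zeta_0$. Then $s\le M/(1-\zeta)<n_\zeta$, so the labels in $S\cup\{y_0\}$ involve at most $n_\zeta$ rows. Take the matrix of Lemma D.1 and multiply it by $\epsilon^2/\zeta^3\le1$.

In both cases the first part of (10) holds, and $\operatorname{tr}K/M\ge\epsilon^2/(160\zeta_0^2)$.

For $s>M$, we have $\epsilon^2/\zeta_0^2=\min\{\epsilon^{2/3},\epsilon^2/\eta^2\}\ge R_s(\epsilon)/64$, which proves (10).

For $s\le M$, this choice has $\operatorname{tr}K/M\ge\epsilon^{2/3}/160$. A second choice satisfying the first part of (10) is the projection onto $g(S\cup\{y_0\})^\perp$. Its trace divided by $M$ is at least $\eta-1/M\ge\eta-\epsilon^{2/3}$. Since $R_s(\epsilon)=(\eta-\epsilon^{2/3})+6\epsilon^{2/3}$, the better of the two choices gives at least $R_s(\epsilon)/961$. This proves (10).

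**The reference model.** Let $x=(\sigma,\tilde\sigma,j)$ be uniform on $\{\pm1\}^M\times\{\pm1\}^M\times\{1,\dots,n_X\}$. Put $h(x)=\sigma$ and $f=\tau h$, where $n_X$ and $\tau$ are chosen below. Then $\operatorname{Cov}(f)=\tau^2I$ and $\mathbf z_y=g_0(y)/\|g_0(y)\|$. For every pivot, properties 2 and 3 and $\bar g=0$ give

$$\Sigma\succeq\frac1{5k}\sum_yg_0(y)g_0(y)^\top\succeq\frac1{5k}\sum_yg(y)g(y)^\top=\frac{G^\top G}{45M^2}\succeq\frac I{20M}.$$

So the model is diverse and $\kappa\le20$.

**The second model.** Given a design, take $K$ from (10) and put

$$h'(x)=(I-K)\sigma+(2K-K^2)^{1/2}\tilde\sigma.$$

Then

$$\operatorname{Cov}(h')=I,\qquad\operatorname{Cov}(h,h')=I-K,\qquad\operatorname{Cov}(h-h')=2K.$$

The canonical correlations are the eigenvalues of $I-K$. Both denominators in $\Lambda$ equal $\|g_0(y)\|\ge1$. Therefore (10) gives

$$1-m_{\rm CCA}=\frac{\operatorname{tr}K}M\ge\frac{R_s(\epsilon)}{10240},\qquad\Lambda(h,h')^2\le\tfrac3{10}\epsilon^2.$$

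Now overwrite $h'$ with $h$ on $T\cup\{x_0\}$. This set has mass at most $(n_T+1)/n_X$, and both functions have norm at most $2\sqrt M$. The change in their joint covariance therefore tends to zero as $n_X\to\infty$, uniformly over designs. There are finitely many pairs $(y_0,S)$. By continuity, one sufficiently large $n_X$ ensures, for every design, that $\operatorname{Cov}(h')$ is nonsingular, that $\Lambda(h,h')<\epsilon$, and that $1-m_{\rm CCA}\ge cR_s(\epsilon)$.

Each design admissible for $(h,g)$ is admissible for $(h',g)$, because $\operatorname{Cov}(h')$ is nonsingular and the embeddings agree on $T\cup\{x_0\}$. With $n_X$ fixed, there are finitely many designs. Lemma A.1 therefore provides a single $\tau>0$ for which $f'=\tau h'$ satisfies $d^\lambda_{\rm LLV}(p,p')\le\epsilon$ in every case. Finally, (6) and $\kappa\le20$ give $20\,d_{\rm lin}\ge1-m_{\rm CCA}$. ∎
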